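\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts}

\title{The Probability of Approaching an Interval \\ in Games with Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\begin{document}
\maketitle

\begin{abstract}
With partial monitoring, a convex set may be neither weakly approachable nor weakly excludable. We ask with what probability a player can then bring the average payoff of a long game close to it, against an opponent who observes the whole past. When payoffs are real and the player receives no signal, we prove that this probability, for a compact interval, is either $0$ or the inverse of an integer. The integer is the number of leaves of a smallest tree of guesses.

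Two examples mark the limits of this result. With real payoffs and two signals, the probability can lie strictly between $1/3$ and $1/2$. With payoffs in the plane and no signal, the probability of approaching a disc can be any rational number in $(0,1)$.

For real additive payoffs and arbitrary signals, the probability of approaching a compact interval is again $0$ or the inverse of an integer, and we compute it. In Perchet's counterexample to Blackwell's dichotomy, it equals $4^{1-k}$ for the interval $[0,1/k]$.

\bigskip

\textsl{Key Words:} Repeated Games, Weak Approachability, Partial Monitoring, Minmax Theorems, Fusible Numbers
\end{abstract}

\section*{Introduction}

Blackwell \cite{Blackwell} proved that in a repeated game with vector payoffs and full monitoring, every closed convex set is approachable by Player 1 or excludable by Player 2. When the length of the game is known, Vieille \cite{Vieille} extended this alternative to all closed sets. The probability with which Player 1 can end a long game near his target is thus $0$ or $1$.

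Perchet \cite{Perchet} characterized the approachable convex sets when Player 1 only receives signals, and showed that the alternative then breaks down. In his example, for which he credits Renault and Stoltz, payoffs are real, Player 1 observes nothing, and the interval $[0,1/2]$ is neither weakly approachable nor weakly excludable. By guessing the current average payoff, Player 1 ends within $1/M$ of this interval with probability at least $1/(2M)$. This bound vanishes as the precision increases. \emph{What is the best probability with which such a set can be approached?}

\medskip

For this interval the answer is $1/4$, and it is no accident that it is the inverse of an integer. We prove that in every game with real payoffs and no signal, the probability of approaching a compact interval is $1/N$ for some $N\in\{1,2,\dots,\infty\}$ (Theorem \ref{main}). Player 1 guarantees $1/N$ by following a random branch of a tree with $N$ leaves. Player 2 holds him to $1/N$ by steering $N$ hidden trajectories, at most one of which ends in the target.

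Neither assumption can simply be removed (Proposition \ref{examples}). There is a game with real payoffs and two signals in which the probability lies in $[2/5,1/2)$. In dimension two, every rational number in $(0,1)$ occurs, even without signals.

Arbitrary signals can however be allowed when the real payoff is a sum $f(i)+g(j)$, as it is in Perchet's example. We give a closed formula for these games in section \ref{additive}.

\medskip

Later work on partial monitoring has given a primal characterization of approachability (Mannor, Perchet \& Stoltz \cite{MPS}) and optimal rates (Kwon \& Perchet \cite{KP}). Closest to our question, Perchet \& Quincampoix \cite{PQ} recovered Vieille's alternative for sets satisfying a compatibility condition, and Cardaliaguet \& Souqui\`ere \cite{CS} characterized the value of a differential game with a blind player by a Hamilton--Jacobi equation on a space of measures. To our knowledge, the probabilities lying between approachability and excludability had not been determined.

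The one-shot analogue of Theorem \ref{main} is classical. A searcher who places an interval of length $w$ finds a point hidden in $[0,1]$ with probability $1/\lceil 1/w\rceil$, because covering and packing numbers coincide on a line (see Garrec \cite{Garrec} for such games). Here the hidden point moves at bounded speed and reacts to the searcher, who can randomize at any time. The main step is to show that a packing can be maintained throughout the play.

\section{Probability of approachability}

At each stage $m\geq1$, Players 1 and 2 simultaneously choose $i_m$ and $j_m$ in finite sets $I$ and $J$. The payoff is $\rho_m=\rho(i_m,j_m)\in\mathbb{R}^d$, and a signal is drawn in a finite set $S$ with law $s(i_m,j_m)$. A strategy $\sigma$ of Player 1 maps his past actions and signals to $\Delta(I)$. A strategy $\tau$ of Player 2 maps all past actions and signals to $\Delta(J)$. Player 1 is \emph{in the dark} if $s(i,j)$ does not depend on $j$.

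Functions of actions are extended multilinearly to mixed actions. As in \cite{Perchet}, the \emph{flag} of $y\in\Delta(J)$ is $\mathbf{s}(y)=(s(i,y))_{i\in I}$, the set of flags is $\mathcal{S}$, and
\[P(x,\mu)=\{\rho(x,y);\ \mathbf{s}(y)=\mu\},\qquad x\in\Delta(I),\ \mu\in\mathcal{S}.\]
We write $\overline{\rho}_n=\frac1n\sum_{m\leq n}\rho_m$ and $\|\rho\|=\max_{i,j}\|\rho(i,j)\|$. The distance to a set $E$ is $d_E$, and $E^\varepsilon=\{d_E\leq\varepsilon\}$. In the game with $n$ stages, the \emph{position} after stage $m$ is $(\rho_1+\dots+\rho_m)/n$.

\begin{definition}
For a closed set $E$, let $v_n(E)=\max_\sigma\min_\tau\mathbb{P}_{\sigma,\tau}(\overline{\rho}_n\in E)$ and
\[\underline{\pi}(E)=\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}v_n(E^\varepsilon),\qquad
\overline{\pi}(E)=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}v_n(E^\varepsilon).\]
If these numbers coincide, their common value $\pi(E)$ is the probability of approaching $E$.
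\end{definition}
The $n$-stage game is finite and has perfect recall, so the maximum and the minimum in $v_n$ can be exchanged.

\subsection{Probabilities zero and one}

Weak approachability of $E$ means that $\pi(E)=1$. Weak excludability means that $v_n(E^\varepsilon)\to0$ for some $\varepsilon>0$, and it implies $\pi(E)=0$.

Approachability of $E$ implies that for every $\varepsilon>0$, some strategy $\sigma$ and some $n_0$ satisfy $\mathbb{P}_{\sigma,\tau}(\overline{\rho}_n\in E^\varepsilon)\geq1-\varepsilon$ for all $\tau$ and all $n\geq n_0$. We use only this property and the following characterization.

\begin{theorem}[Perchet \cite{Perchet}]\label{perchet}
A closed convex set $C$ is approachable by Player 1 if and only if, for every $\mu\in\mathcal{S}$, some $x\in\Delta(I)$ satisfies $P(x,\mu)\subset C$.
\end{theorem}

\subsection{Intermediate probabilities}

Let $d=1$. An \emph{interval} is always nonempty and compact, and may be a point. Its length is denoted by $|\cdot|$, and sums of intervals are Minkowski sums. Let $\mathcal{A}$ be the family of approachable subintervals of $[-\|\rho\|,\|\rho\|]$, and fix a target interval $C$.

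Suppose that Player 1 believes the position to be in $K$ when a fraction $t$ of the game remains. By approaching $A\in\mathcal{A}$ during a time $h$, he moves it into $K+hA$. He can then cut this interval in two and guess which part contains the position. The next definition counts the leaves of the resulting tree.

\begin{definition}\label{coverable}
Let $K$ be an interval and $t\in[0,1]$.
\begin{itemize}
\item[i)] The pair $(K,t)$ is $1$-coverable if $K+tA\subset C$ for some $A\in\mathcal{A}$.
\item[ii)] For $k\geq2$, it is $k$-coverable if it is $(k-1)$-coverable, or if
\[K+hA\subset K_1\cup K_2\]
for some $A\in\mathcal{A}$ and $h\in[0,t]$, where $(K_1,t-h)$ is $k_1$-coverable, $(K_2,t-h)$ is $k_2$-coverable, and $k_1,k_2$ are positive integers with sum $k$.
\end{itemize}
Let $N_t(K)$ be the least $k$ such that $(K,t)$ is $k$-coverable, or $\infty$ if there is none. The covering number of $C$ is $N(C)=N_1(\{0\})$.
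\end{definition}

We can now state the main theorem, with the convention $1/\infty=0$.

\begin{theorem}\label{main}
Let $d=1$ and let $C$ be an interval. Whatever the signals, $\underline{\pi}(C)\geq1/N(C)$. If Player 1 is in the dark, or more generally if
\begin{equation}\label{cond}
\forall x\in\Delta(I),\ \exists\mu\in\mathcal{S},\quad P(x,\mu)\in\mathcal{A},
\end{equation}
then $\pi(C)$ exists and
\[\pi(C)=\frac{1}{N(C)}\in\Big\{1,\frac12,\frac13,\dots\Big\}\cup\{0\}.\]
\end{theorem}
In the dark there is a single flag, so (\ref{cond}) follows from Theorem \ref{perchet}.

\medskip

Other values appear with general signals or in higher dimension.

\begin{proposition}\label{examples}
\begin{enumerate}
\item There are a game with $d=1$ and two signals, and an interval $C$, such that $2/5\leq\underline{\pi}(C)\leq\overline{\pi}(C)<1/2$.
\item For every rational $p\in(0,1)$, there is a game with $d=2$ in which Player 1 is in the dark and the closed unit disc $C$ satisfies $\pi(C)=p$.
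\end{enumerate}
\end{proposition}

\section{Costs and spread sequences}

Intervals are given the topology of their pairs of endpoints.

\begin{definition}
A cost is a map $\nu$ from intervals to $\{1,2,\dots,\infty\}$ such that $\{K;\ \nu(K)\leq k\}$ is closed for every integer $k$, and
\[\nu([z,z''])\leq\nu([z,z'])+\nu([z',z''])\qquad\text{whenever } z\leq z'\leq z''.\]
A sequence $z^1\leq\dots\leq z^N$ is $\nu$-spread if $\nu([z^a,z^b])>b-a$ for all $a<b$.
\end{definition}
The points of a spread sequence need not be distinct, since a single point may have a large cost.

\begin{lemma}\label{costlemma}
\begin{itemize}
\item[i)] Each $N_t$ is a cost.
\item[ii)] $N_{t+h}(K)\leq N_t(K+hA)$ for all $A\in\mathcal{A}$ and $0\leq h\leq1-t$.
\item[iii)] If an integer $N$ is at most $N(C)$, then $N\leq N(C^\varepsilon)$ for all small $\varepsilon>0$.
\end{itemize}
\end{lemma}
\textbf{Proof.} By Theorem \ref{perchet} and the compactness of $\Delta(I)$, the family $\mathcal{A}$ is compact. It is also stable under convex combinations, because
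\[P(\lambda x+(1-\lambda)x',\mu)\subset\lambda P(x,\mu)+(1-\lambda)P(x',\mu).\]
Hence $hA+h'A'=(h+h')A''$ for some $A''\in\mathcal{A}$. Merging $hA$ in this way with the first move of a covering of $(K+hA,t)$ proves ii). The choice $h=0$ in Definition \ref{coverable} shows that $N_t$ is subadditive.

We claim that the set of triples $(K,t,C)$ such that $(K,t)$ is $k$-coverable for the target $C$ is closed. Note first that every such triple satisfies $K\subset C^{t\|\rho\|}$, by induction on $k$. Given a convergent sequence of such triples, we can therefore pass to a subsequence along which the same clause of the definition applies, $k_1$ is constant, and $A,h,K_1,K_2$ converge. The inclusions are preserved in the limit, so the claim follows by induction on $k$. It completes i) and gives iii). $\hfill\Box$

\medskip

The next lemma is the key to the strategy of Player 2. Each of $N$ points must be placed in its own range. If every pair of points can be placed far enough apart, then a single placement works for all pairs.

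\begin{lemma}\label{spread}
Let $\nu$ be a cost. Let $\alpha^1\leq\dots\leq\alpha^N$ and $\beta^1\leq\dots\leq\beta^N$ satisfy $\alpha^a\leq\beta^a$ for all $a$, and
\begin{equation}\label{pairs}
\nu([\alpha^a,\beta^b])>b-a\qquad\text{for all }a<b.
\end{equation}
Then there is a $\nu$-spread sequence with $z^a\in[\alpha^a,\beta^a]$ for all $a$.
\end{lemma}
\textbf{Proof.} Fix an index $c$ and consider the closed sets
\begin{align*}
F^-&=\{z\in[\alpha^c,\beta^c];\ \nu([\alpha^a,z])\leq c-a\text{ for some }a<c\},\\
F^+&=\{z\in[\alpha^c,\beta^c];\ \nu([z,\beta^b])\leq b-c\text{ for some }b>c\}.
\end{align*}
They are disjoint, since a common point would give $\nu([\alpha^a,\beta^b])\leq b-a$. Moreover $\beta^c\notin F^-$ and $\alpha^c\notin F^+$, by (\ref{pairs}). As $[\alpha^c,\beta^c]$ is connected, it contains a point $z$ outside $F^-\cup F^+$.

Replace $\alpha^a$ by $\max(\alpha^a,z)$ for $a\geq c$, and $\beta^b$ by $\min(\beta^b,z)$ for $b\leq c$. Both sequences are still nondecreasing, each range $[\alpha^a,\beta^a]$ is replaced by a nonempty subinterval, and the range of index $c$ becomes $\{z\}$.

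Condition (\ref{pairs}) still holds for each pair $a<b$. If $\alpha^a$ has changed, then $c\leq a<b$, so $\beta^b$ has not changed and $\nu([z,\beta^b])>b-c\geq b-a$. If $\beta^b$ has changed, then $a<b\leq c$, so $\alpha^a$ has not changed and $\nu([\alpha^a,z])>c-a\geq b-a$.

Apply this operation for $c=1,\dots,N$ in turn. All ranges become points, and (\ref{pairs}) says that these points are spread. $\hfill\Box$

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{main}}\label{proofmain}

\textbf{Lower bound:} We prove the following statement by induction on $k$. If $(K,t)$ is $k$-coverable and $\varepsilon>0$, then for all large $n$ Player 1 has a strategy $\sigma$ such that, for every $z\in\mathbb{R}$ and every $\tau$,
\begin{equation}\label{induction}
\mathbb{P}_{\sigma,\tau}\bigg(d_C\Big(z+\frac1n\sum_{m\leq\lfloor tn\rfloor}\rho_m\Big)\leq d_K(z)+\varepsilon\bigg)\geq\frac1k-\varepsilon.
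\end{equation}
For $k=1$, he approaches the interval $A$ of Definition \ref{coverable}. For $k\geq2$, we may assume that the pair is not $(k-1)$-coverable, and take $A,h,K_1,K_2,k_1,k_2$ as in that definition.

Player 1 approaches $A$ during the first $\lfloor tn\rfloor-\lfloor(t-h)n\rfloor$ stages. Let $z'$ be $z$ plus the position at the end of this block. For large $n$, with probability at least $1-\varepsilon/2$, the number $z'-z$ is within $\varepsilon/2$ of $hA$. In that case
\[d_{K_e}(z')\leq d_K(z)+\varepsilon/2\qquad\text{for some }e\in\{1,2\}.\]
He then draws an index in $\{1,2\}$ with probabilities $k_1/k$ and $k_2/k$, independently of the past. He starts afresh the strategy given by the induction hypothesis for this index, with precision $\varepsilon/2$.

Condition on a first block for which such an $e$ exists. The event in (\ref{induction}) then has probability at least $\frac{k_e}{k}\big(\frac1{k_e}-\frac\varepsilon2\big)\geq\frac1k-\frac\varepsilon2$. This proves (\ref{induction}). Taking $K=\{0\}$, $z=0$ and $t=1$ gives $\underline{\pi}(C)\geq1/N(C)$.

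\medskip

\textbf{Upper bound:} Assume (\ref{cond}) and let $N\leq N(C)$ be a positive integer. Choose $\varepsilon>0$ such that $C'=C^{2\varepsilon}$ satisfies $N\leq N(C')$, and let $N'_t$ be the costs associated with $C'$. Fix $n$ and a strategy $\sigma$. Let $x_m$ be the mixed action that $\sigma$ prescribes at stage $m$. Player 2 can compute it before playing.

We construct sequences $z^1_m\leq\dots\leq z^N_m$, depending only on $x_1,\dots,x_m$, that are $N'_{1-m/n}$-spread. We start with $z_0^a=0$ for all $a$. This sequence is spread because $N'_1(\{0\})\geq N$.

At stage $m$, use (\ref{cond}) to choose a flag $\mu_m$, as a function of $x_m$, such that $A_m=P(x_m,\mu_m)$ belongs to $\mathcal{A}$. Set $t=1-m/n$ and $[\alpha^a,\beta^a]=z^a_{m-1}+A_m/n$. For $a<b$, Lemma \ref{costlemma} gives
\[N'_t([\alpha^a,\beta^b])=N'_t\big([z^a_{m-1},z^b_{m-1}]+A_m/n\big)\geq N'_{t+1/n}\big([z^a_{m-1},z^b_{m-1}]\big)>b-a.\]
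Lemma \ref{spread} therefore provides an $N'_t$-spread sequence of the form
\[z^a_m=z^a_{m-1}+\frac1n\rho(x_m,y^a_m),\qquad\text{with }\mathbf{s}(y^a_m)=\mu_m.\]
Every subinterval of $C'$ has $N'_0$-cost $1$. Hence, along every history, at most one of $z_n^1,\dots,z_n^N$ belongs to $C'$.

Let $\tau^a$ be the strategy that plays $y^a_m$ at stage $m$. After any history of Player 1, these $N$ strategies generate the same flag. They therefore induce the same law on his histories, as in the necessity proof of \cite{Perchet}. It follows that, for some $a$,
\[\mathbb{P}_{\sigma,\tau^a}(z^a_n\in C')\leq1/N.\]
Under $(\sigma,\tau^a)$, the difference $\overline{\rho}_n-z^a_n$ is an average of $n$ martingale increments, each of variance at most $\|\rho\|^2$. Chebyshev's inequality yields
\begin{equation}\label{conclusion}
\mathbb{P}_{\sigma,\tau^a}(\overline{\rho}_n\in C^\varepsilon)\leq\frac1N+\frac{\|\rho\|^2}{n\varepsilon^2}.
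\end{equation}
Since $\sigma$ is arbitrary, $\overline{\pi}(C)\leq1/N$ for every positive integer $N\leq N(C)$. $\hfill\Box$

\subsection{Proof of Proposition \ref{examples}}

For the first statement, consider the following game. The signal of Player 1 is the index, $1$ or $2$, of the column played.
\begin{center}
\begin{tabular}{c|rr|rr}
 & $L_1$ & $R_1$ & $L_2$ & $R_2$\\ \hline
$E^+$ & $2$ & $8$ & $-2$ & $2$\\
$E^-$ & $-8$ & $-2$ & $-2$ & $2$\\
$T_0$ & $0$ & $6$ & $0$ & $6$\\
$T_1$ & $6$ & $18$ & $6$ & $18$\\
$B_0$ & $-6$ & $0$ & $-6$ & $0$\\
$B_1$ & $-18$ & $-6$ & $-18$ & $-6$
\end{tabular}
\end{center}
The target is $C=[-c,c]$ with $c=1.99$. We set $\eta=6-3c=0.03$.

\medskip

\textbf{Player 1 guarantees $2/5$:} He divides the game into three phases, of relative lengths $5/6-\eta$, $\eta$ and $1/6$, the first two being rounded down. The errors due to rounding and to the draws of mixed actions tend to $0$ in probability, uniformly in $\tau$. They do not affect $\underline{\pi}(C)$.

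In the first phase he plays $x^0=\frac12E^++\frac12E^-$ at each stage, so expected payoffs lie in $[-3,3]$. Up to a vanishing error, the position at the end of this phase equals its projection $z_1$ on $[-5/2+3\eta,5/2-3\eta]$.

In the second phase he draws a uniform sign $\xi$ and plays $E^\xi$ throughout. Let $un$ be the number of stages of this phase with signal $1$, so that $0\leq u\leq\eta$. Let $z_2$ be $z_1$ plus the change of position during the phase. Then
\begin{equation}\label{phase2}
|z_2-z_1-5\xi u|\leq2\eta+u.
\end{equation}
Thus $z_2$ lies in the interval $[\ell,r]$ with center $5\xi u$ and radius $5/2-\eta+u$, which Player 1 knows.

The numbers $\lambda=-c-\ell$ and $\lambda'=r-c$ belong to $[0,1]$. For the third phase he selects one of the mixed actions
\[(1-\lambda)T_0+\lambda T_1,\qquad(1-\lambda')B_0+\lambda'B_1,\qquad x^0,\]
with probabilities $2/5$, $2/5$ and $1/5$, and plays it at each stage. Up to a vanishing error, the change of position lies in $[\lambda,1+2\lambda]$, $[-1-2\lambda',-\lambda']$ and $[-1/2,1/2]$ respectively. The three choices therefore succeed when $z_2$ belongs, respectively, to
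\[[\ell,\ 10\xi u-(2u-\eta)],\qquad[10\xi u+(2u-\eta),\ r],\qquad[-1.49,\ 1.49].\]
Suppose that $z_2$ is in neither of the first two intervals. Then $|z_2-10\xi u|<2u-\eta$, and (\ref{phase2}) gives $|z_1-5\xi u|<3u+\eta$. Consequently
\[0<2u-\eta<\xi z_1<8u+\eta<1.\]

Now condition on the first phase. If $|z_1|\geq1$, then $z_2$ always lies in one of the first two intervals, and the probability of success is at least $2/5$. If $|z_1|<1$, then $|z_2|\leq1+8\eta$, so $z_2$ lies in the third interval. It also lies in one of the first two whenever $\xi z_1\leq0$. The probability of success is then at least $\frac15+\frac12\cdot\frac25=\frac25$.

\medskip

\textbf{Player 2 keeps the probability below $1/2$:} Let $\varepsilon=1/400$ and $C'=C^{2\varepsilon}=[-c',c']$, so that $3c'<6$. Let $G$ and $H$ be large integers, chosen below independently of $n$ and $\sigma$. Fix $n\geq H$ and $\sigma$, and set
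\[p=\min_\tau\mathbb{P}_{\sigma,\tau}(\overline{\rho}_n\in C^\varepsilon)-\frac{\|\rho\|^2}{n\varepsilon^2}.\]
Expectations refer to the law of the history of Player 1 when he receives signal $1$ at all stages.

For $a$ in the grid $\{0,\frac1{G-1},\dots,1\}$ and $0\leq k\leq H$, define
\[y^a=(1-a)L_1+aR_1,\qquad m_k=\lfloor kn/H\rfloor,\qquad z^a_k=\frac1n\sum_{m\leq m_k}\rho(i_m,y^a).\]
Given the history of Player 1 up to stage $m_k$, let him continue with $\sigma$ while receiving signal $2$ from then on. For $j=L_2$ and for $j=R_2$, consider the probability that
\[z^a_k+\frac1n\sum_{m_k<m\leq n}\rho(i_m,j)\in C'.\]
Let $\varphi^a_k$ be the smaller of these two probabilities.

Let $\mathbf{k}\in\{0,\dots,H\}$ be a stopping time for the histories of Player 1 at stages $m_0,\dots,m_H$. Player 2 can play $y^a$ up to stage $m_{\mathbf{k}}$, and afterwards the column that achieves $\varphi^a_{\mathbf{k}}$. Applying Chebyshev's inequality to the stopped martingale of his randomization errors, we get
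\begin{equation}\label{stop}
\mathbb{E}[\varphi^a_{\mathbf{k}}]\geq p.
\end{equation}

Let $\Psi(z,z')=\max(z'-2z,\,2z'-z)$. This function decreases in $z$, increases in $z'$, and is at most $3c'$ on $C'\times C'$. Call the pair $(a,b)$ \emph{separated at $k$} if
\begin{equation}\label{sep}
\Psi(z^a_k,z^b_k)+6(1-m_k/n)>3c'.
\end{equation}
Every row satisfies $\rho(i,R_2)-2\rho(i,L_2)\geq6$ and $2\rho(i,R_2)-\rho(i,L_2)\geq6$. For a separated pair, continue from $z_k^a$ with $L_2$ and from $z_k^b$ with $R_2$, against the same sequence of rows. The two final positions cannot both be in $C'$. Hence
\begin{equation}\label{sum}
\varphi^a_k+\varphi^b_k\leq1\qquad\text{if $(a,b)$ is separated at $k$.}
\end{equation}

We next find an index separated from both ends of the grid. Fix $k<H$ and write $\ell=z_k^0$ and $r=z^1_k$. The first two columns give $6m_k/n\leq r-\ell\leq12$. If $z$ is the projection of $\ell+r$ on $[\ell,r]$, then
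\[\Psi(\ell,z)\geq r-\ell\quad\text{and}\quad\Psi(z,r)\geq r-\ell.\]
This is immediate if $z=\ell+r$. If $\ell>0$, then $z=r$ and both left-hand sides are at least $r$. The case $r<0$ is symmetric.

So the left-hand side of (\ref{sep}), evaluated at the points $(\ell,z)$ or $(z,r)$, is at least $6>3c'$. Let $a_k$ be the first index for which $z^{a_k}_k$ is nearest to $z$. This point is within $12/(G-1)$ of $z$. Between $k$ and $k+1$, each $z^a_k$ moves by at most $36/H$, and $m_k/n$ by at most $2/H$. As $\Psi$ is Lipschitz, we can fix $G$ and $H$ so that $(0,a_k)$ and $(a_k,1)$ are always separated both at $k$ and at $k+1$.

Write $X_k=\varphi^0_k$ and $Y_k=\varphi^1_k$. By monotonicity, for every $a$, one of the pairs $(0,a)$ and $(a,1)$ is separated at $k$. Thus (\ref{sum}) gives
\[\varphi^a_k\leq1-\min(X_k,Y_k)\ \text{ for all }a,\qquad\varphi^{a_k}_{k+1}\leq1-\max(X_{k+1},Y_{k+1}).\]
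Apply (\ref{stop}) with $\mathbf{k}=k+1$ if $a_k=a$, and $\mathbf{k}=k$ otherwise. Summing over the $G$ values of $a$,
\[Gp\leq(G-1)\big(1-\mathbb{E}\min(X_k,Y_k)\big)+1-\mathbb{E}\max(X_{k+1},Y_{k+1}).\]
Let $\delta_k=\frac12\mathbb{E}|X_k-Y_k|$. By (\ref{stop}), we have $\mathbb{E}\min(X_k,Y_k)\geq p-\delta_k$ and $\mathbb{E}\max(X_{k+1},Y_{k+1})\geq p+\delta_{k+1}$. Therefore
\[\delta_{k+1}\leq(G-1)\delta_k+G(1-2p).\]
Since $\delta_0=0$, we obtain $\delta_H\leq M(1-2p)$, where $M=G\sum_{k=0}^{H-1}(G-1)^k$.

Finally, $X_H$ and $Y_H$ belong to $\{0,1\}$, and they are not both $1$ because $z^1_H-z^0_H\geq6>|C'|$. So $\delta_H=\frac12\mathbb{E}[X_H+Y_H]\geq p$, and $p\leq M/(2M+1)$. This proves $\overline{\pi}(C)\leq M/(2M+1)<1/2$.

\medskip

\textbf{Every rational number occurs in the plane:} Let $1\leq k<l$ be integers and $\gamma=\frac1{3(k+1)}$. Let $J=\{1,\dots,l\}$, and let $I$ be the set of $k$-element subsets of $J$. Take distinct unit vectors $e_1,\dots,e_l$ in $\mathbb{R}^2$. By strict convexity and compactness, there is $\eta\in(0,1)$ such that $\|\sum_jy_je_j\|\leq1-\eta$ for every $y\in\Delta(J)$ with $\max_jy_j\leq1-\gamma/3$. Player 1 is in the dark, $C$ is the unit disc, and
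\[\rho(i,j)=\big(1+\eta(\mathbf{1}_{j\notin i}-2\gamma)\big)e_j.\]

Suppose that Player 2 draws $j$ uniformly and plays it at all stages. Let $b_j$ be the frequency of the stages at which $j\notin i_m$. For $\varepsilon<\gamma\eta$, the event $\overline{\rho}_n\in C^\varepsilon$ requires $b_j<3\gamma$, that is, $1-b_j>k/(k+1)$. Since $\sum_j(1-b_j)=k$, at most $k$ indices have this property. The actions of Player 1 are independent of the draw, so $\overline{\pi}(C)\leq k/l$.

Conversely, let Player 1 play a fixed action during the first $\lceil\gamma n\rceil$ stages, then draw $i$ uniformly and keep it until the end. Let $j^*$ be the most frequent action of Player 2 in the first block, ties being broken by a fixed rule. With probability $k/l$, we have $j^*\in i$. We check that $\overline{\rho}_n\in C$ on this event, for large $n$.

If no action of Player 2 has overall frequency above $1-\gamma/3$, then $\|\overline{\rho}_n\|\leq(1-\eta)+\eta=1$. If one does, it fills more than half of the first block, so it is $j^*$. The stages with $j_m\notin i_m$ then have frequency at most $\gamma+1/n+\gamma/3\leq2\gamma$, and the triangle inequality gives $\|\overline{\rho}_n\|\leq1$. Hence $\pi(C)=k/l$. $\hfill\Box$

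\subsection{Remarks on the counterexamples}

The two examples affect different parts of the proof of Theorem \ref{main}. In the plane, the hidden positions cannot be ordered, so Lemma \ref{spread} is not available. With real payoffs and signals, the lemma remains valid, but different pairs of positions may need different flags to satisfy (\ref{pairs}). Condition (\ref{cond}) provides one flag that serves all pairs.

In the first example we have only bounded $\underline{\pi}(C)$ and $\overline{\pi}(C)$. We do not determine which numbers can occur for real payoffs and general signals.

\section{Additive games with partial monitoring}\label{additive}

In this section the signals are arbitrary, and $\rho(i,j)=f(i)+g(j)\in\mathbb{R}$. Condition (\ref{cond}) is not assumed. The answer depends on the game through three numbers:
\[\overline{u}=\min f+\max g,\qquad\underline{u}=\max f+\min g,\]
\[\kappa=\max\{g(y)-g(y');\ \mathbf{s}(y)=\mathbf{s}(y')\}.\]
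Player 2 can keep all payoffs at least $\overline{u}$, or keep them all at most $\underline{u}$. Either of these two numbers may be the larger. The number $\kappa$ is the largest payoff difference that he can conceal.

\begin{theorem}\label{formula}
In a game with real additive payoffs, let $C=[c^-,c^+]$ have length $w$.
\begin{enumerate}
\item If $c^+<\overline{u}$ or $c^->\underline{u}$, then $\pi(C)=0$.
\item Otherwise, if $w\geq\kappa$, then $\pi(C)=1$.
\item In the remaining case, $\theta=\kappa+\underline{u}-\overline{u}$ is positive. Set
\[q=\frac{\theta}{\theta+\kappa},\qquad U_k=w\Big(1+\sum_{m=1}^{k-1}q^{1+\lfloor\log_2m\rfloor}\Big).\]
Then $\pi(C)=1/\inf\{k\geq1;\ U_k\geq\kappa\}$, where $\inf\emptyset=\infty$.
\end{enumerate}
\end{theorem}
\textbf{Proof.} The first case is clear. For a flag $\mu$, write $g(\mathbf{s}^{-1}(\mu))=[g^-_\mu,g^+_\mu]$. Some $x$ satisfies $P(x,\mu)\subset[\ell,r]$ exactly when
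\[\max(\min f,\ \ell-g^-_\mu)\leq\min(\max f,\ r-g^+_\mu).\]
By Theorem \ref{perchet}, the interval $[\ell,r]$ is thus approachable if and only if $r\geq\overline{u}$, $\ell\leq\underline{u}$ and $r-\ell\geq\kappa$. This settles the second case.

In the third case, $\theta\geq\kappa-w>0$, and $[r-\kappa,r]\in\mathcal{A}$ for every $r\in[\overline{u},\overline{u}+\theta]$.

\medskip

\textbf{An explicit cost:} A full binary tree with $k$ leaves has $k-1$ internal nodes, at most $2^e$ of which have depth $e$. The sum in the definition of $U_k$ is therefore the maximum, over these trees, of $\sum q^{1+\mathrm{depth}}$ taken over internal nodes. The maximum is attained by filling the levels in order. Removing the root gives
\begin{equation}\label{recursion}
U_1=w,\qquad U_k=\max_{k_1+k_2=k}\big[(1-q)w+q(U_{k_1}+U_{k_2})\big]\quad(k\geq2).
\end{equation}

For $t\in[0,1]$, define the window
\[W_t=[c^--t\underline{u},\ c^+-t\overline{u}],\qquad|W_t|=w+(\theta-\kappa)t.\]
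We have $W_0=C$ and $0\in W_1$, so all windows are nonempty. Since $q(\theta+\kappa)=\theta$, every interval $K\subset W_t$ satisfies
\begin{equation}\label{identity}
|K|+\kappa t\leq(1-q)w+q(|K|+2\kappa t),\qquad\text{with equality for }K=W_t.
\end{equation}
Define $\nu_t(K)=\inf\{k;\ |K|+\kappa t\leq U_k\}$ if $K\subset W_t$, and $\nu_t(K)=\infty$ otherwise. The level sets $\{\nu_t\leq k\}$ are closed. If $K$ is cut into two intervals of finite costs $k_1$ and $k_2$, then $K\subset W_t$ and $|K|+2\kappa t\leq U_{k_1}+U_{k_2}$. By (\ref{recursion}) and (\ref{identity}), $\nu_t(K)\leq k_1+k_2$. So $\nu_t$ is a cost, and we must prove that $\pi(C)=1/\nu_1(\{0\})$.

\medskip

\textbf{Lower bound:} We start with an observation. Let $K\subset W_t$ and $0\leq t'\leq t$, and suppose that $|K|+\kappa(t-t')\leq|W_{t'}|$. Then
\begin{equation}\label{fit}
K+(t-t')[r-\kappa,r]\subset W_{t'}\qquad\text{for some }r\in[\overline{u},\overline{u}+\theta].
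\end{equation}
Indeed, the right endpoint satisfies its constraint for $r=\overline{u}$, and the left endpoint does for $r=\overline{u}+\theta$. Take the least $r$ for which the left constraint holds. Either $r=\overline{u}$, or the two left endpoints coincide and the bound on the length gives the right constraint.

We show by induction on $k$ that $\nu_t(K)\leq k$ implies $N_t(K)\leq k$. If $|K|+\kappa t\leq w$, then (\ref{fit}) with $t'=0$ gives $N_t(K)=1$. Otherwise $k\geq2$, and by continuity some $t'\in(0,t]$ satisfies $|K|+\kappa(t-t')=|W_{t'}|$. By (\ref{fit}) and Lemma \ref{costlemma}, $N_t(K)\leq N_{t'}(W_{t'})$. Moreover $|W_{t'}|+\kappa t'=|K|+\kappa t\leq U_k$. For an optimal pair $(k_1,k_2)$ in (\ref{recursion}), the equality case of (\ref{identity}) yields
\[|W_{t'}|\leq(U_{k_1}-\kappa t')+(U_{k_2}-\kappa t').\]
If both terms are nonnegative, $W_{t'}$ can be cut into two intervals of $\nu_{t'}$-costs at most $k_1$ and $k_2$. If one is negative, then $\nu_{t'}(W_{t'})<k$. In both cases, the induction hypothesis gives $N_{t'}(W_{t'})\leq k$.

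Thus $N(C)\leq\nu_1(\{0\})$, and Theorem \ref{main} gives $\underline{\pi}(C)\geq1/\nu_1(\{0\})$.

\medskip

\textbf{Upper bound:} Let $N$ be an integer with $2\leq N\leq\nu_1(\{0\})$, so that $U_{N-1}<\kappa$. Primes refer to the target $C'=C^{2\varepsilon}$, where $\varepsilon>0$ is so small that $U'_{N-1}<\kappa$. Let $\mu^*$ be a flag with $g^+_{\mu^*}-g^-_{\mu^*}=\kappa$. Fix $n$ and $\sigma$.

We repeat the construction of section \ref{proofmain} with the costs $\nu'_t$ and the constant flag $\mu^*$. There is one change: an index $a$ is \emph{discarded} as soon as $z^a_m\notin W'_{1-m/n}$. We maintain that the remaining indices are consecutive and that their positions are $\nu'_{1-m/n}$-spread. This holds for $m=0$.

At stage $m$, let $t=1-m/n$ and let $a<b$ be remaining indices. Their positions lie in $W'_{t+1/n}$ and are spread, so
\[z^b_{m-1}-z^a_{m-1}+\kappa(t+1/n)>U'_{b-a}.\]
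Since $P(x_m,\mu^*)$ has length $\kappa$, this reads $\beta^b-\alpha^a+\kappa t>U'_{b-a}$. Hence $\nu'_t([\alpha^a,\beta^b])>b-a$, and Lemma \ref{spread} provides the new positions. They are ordered, so those that lie in $W'_t$ have consecutive indices. Every subinterval of $W'_0=C'$ has $\nu'_0$-cost $1$, so at most one index is never discarded.

The strategy $\tau^a$ plays $y^a_m$ until $a$ is discarded. From then on, it plays a maximizer of $g$ if the position left above the window, and a minimizer if it left below. We keep defining $z^a_m$ by adding the expected stage payoffs divided by $n$. These payoffs are at least $\overline{u}$ in the first case and at most $\underline{u}$ in the second. A discarded position therefore never returns to the window, and $z^a_n\in C'$ only if $a$ is never discarded.

This last event is determined by the history of Player 1, and along it $\tau^a$ generates the flag $\mu^*$ at every stage. Its probability is thus the same as when the flag is always $\mu^*$. The $N$ events are disjoint, so $\mathbb{P}_{\sigma,\tau^a}(z^a_n\in C')\leq1/N$ for some $a$. Inequality (\ref{conclusion}) follows as before, and $\overline{\pi}(C)\leq1/N$. $\hfill\Box$

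\medskip

We return to the counterexample of \cite{Perchet}, in which Player 1 is in the dark and the payoffs are
\begin{center}
\begin{tabular}{c|rr}
 & $L$ & $R$\\ \hline
$T$ & $0$ & $1$\\
$B$ & $-1$ & $0$
\end{tabular}
\end{center}

\begin{corollary}
In this game, let $C$ be an interval of length $w\in(0,1]$ that contains $0$. Write $2/w-2=e+\phi$, with $e$ an integer and $0\leq\phi<1$. Then
\[\pi(C)=\frac1{\lceil2^e(1+\phi)\rceil}.\]
In particular, $\pi([0,1/k])=4^{1-k}$ for every integer $k\geq1$.
\end{corollary}
\textbf{Proof.} The game is additive, with $\overline{u}=\underline{u}=0$, $\kappa=1$ and $q=1/2$. For integers $0\leq r\leq2^e$, we have $U_{2^e+r}=w(1+e/2+r/2^{e+1})$. This is at least $1$ exactly when $r\geq2^e\phi$. Since $(U_k)$ is strictly increasing and $U_{2^e}\leq1$, Theorem \ref{formula} gives the result. $\hfill\Box$

\medskip

For $[0,1/k]$, an asymptotically optimal strategy is simple. Player 1 plays $T$ during the first $n/k$ stages. He cuts the rest of the game into $2(k-1)$ equal blocks, and in each he plays $T$ throughout or $B$ throughout, according to a fair coin. From any position in $[0,1/k]$, at least one of the two choices keeps the position in this interval.

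\begin{remark}
For $q=1/2$ and $w>0$, the numbers $U_k/w-1$ are $0,\frac12,\frac34,1,\frac98,\frac54,\dots$ Recursion (\ref{recursion}) combines them by the operation $(a,b)\mapsto(a+b+1)/2$. This operation generates the fusible numbers of Erickson, Nivasch \& Xu \cite{ENX}, who also use the corresponding sums over binary trees.
\end{remark}

\begin{remark}
Perchet's example is critical among additive games. In the third case of Theorem \ref{formula}, fix the game and let $w$ decrease to $w_0=\max(0,\overline{u}-\underline{u})$. Since $U_{2^e}=w\big(1+q\sum_{m=0}^{e-1}(2q)^m\big)$, the probability $\pi(C)$ is, up to constant factors,
\[(w-w_0)^{1/|\log_2(2q)|}\quad\text{if }\overline{u}\neq\underline{u},\qquad\qquad4^{-\kappa/w}\quad\text{if }\overline{u}=\underline{u}.\]
\end{remark}

\end{document}
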